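# Tight High-Order Oracle Complexity of Decentralized Personalized Federated Learning: Laplacian and Signed Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study personalized federated learning with a gossip-matrix penalty, where the local losses are convex with $M$-Lipschitz derivatives of order $p\ge2$ and every optimal local model has norm at most $R$. We count rounds of local $p$-th order oracle calls and do not restrict communication or computation between them. Existing accelerated tensor methods lose a factor $\min\{n,N\}^{(p-1)/2}$ in their guarantees after $N$ rounds on $n$ devices. We determine when this loss is necessary. For every Laplacian penalty, a new method has error $O(MR^{p+1}N^{-(3p+1)/2})$, independently of $n$, the graph and the penalty parameter. For gossip matrices whose negative edge weights touch at most $q$ devices, the optimal worst-case error in high dimension is larger by a factor $\Theta(\min\{q+1,N\}^{(p-1)/2})$. For strongly convex losses, the corresponding bounds match up to one logarithm.

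**Keywords:** Federated Learning, Distributed Optimization, Tensor Methods, Lower Bounds

## 1 Introduction

In personalized federated learning, each of $n\ge 2$ devices trains its own model, and a penalty keeps the models close to one another [8]. Sadiev, Dvinskikh, Beznosikov and Gasnikov [14] build the penalty from the communication network:

$$
\min_{x=[x_1,\dots,x_n]\in\mathbb R^{nd}}F(x)=\frac1n\sum_{u=1}^n f_u(x_u)+\frac\lambda2\langle x,Wx\rangle,\qquad W=\hat W\otimes I_d,\quad\lambda\ge0. \tag{1}
$$

Here $\hat W$ is a *gossip matrix*: it is symmetric, positive semidefinite and supported on the network, and its kernel is spanned by the all-ones vector. The edge weights $-\hat W_{uv}$ may have either sign. We put

$$
S=\{u:\hat W_{uv}>0\text{ for some }v\ne u\},\qquad q=|S|.
$$

Thus $q=0$ exactly when $\hat W$ is a weighted Laplacian. Negative weights arise, for example, when second differences of the models are penalized.

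The authors of [14] solve (1) by the Accelerated Meta-Algorithm [7]. They state it for an arbitrary order $p$ and apply it with $p=1$. The first-order case was later settled up to logarithms on worst-case networks [13]. We ask how far the number of local oracle calls can be reduced by using $p\ge2$.

**Assumption HS (High-order smoothness).** Each $f_u$ is $\mu$-strongly convex, with $\mu\ge0$, and

$$
\|D^pf_u(x)-D^pf_u(y)\|\le M\|x-y\|\quad\text{for all }x,y\in\mathbb R^d.
$$

Problem (1) has a solution $x^*$ in $X=\{x:\max_u\|x_u\|\le R\}$.

In one *oracle round*, each device evaluates $f_u,\nabla f_u,\dots,D^pf_u$ at one point. The points may depend on all earlier answers and on $W,\lambda,M,\mu,R$. This is the order-$p$ version of the quantity $N^{\rm loc}$ in [14]. We do not count communications. Throughout, $c,C$ and the constants in $O(\cdot),\Theta(\cdot)$ depend only on $p$.

Define

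$$
\Lambda_q(N)=\frac{\min\{q+1,N\}^{(p-1)/2}}{N^{(3p+1)/2}}.
$$

Earlier work gives the following bounds on the error after $N$ rounds.

* If $\lambda=0$ or $\lambda\to\infty$, the problem reduces to minimizing single functions on $\mathbb R^d$. The optimal error is $\Theta(MR^{p+1}\Lambda_0(N))$, by the lower bound of [2] and the refinements [3, 9] of Monteiro–Svaiter acceleration [11].
* For general $\lambda$, the Euclidean smoothness constant of $F$ is $M/n$, and $\|x^*\|\le\sqrt nR$. The methods of [3, 9], and that of [7] up to a logarithm, therefore give $O(n^{(p-1)/2}MR^{p+1}N^{-(3p+1)/2})$.
* Non-Euclidean acceleration [1, 5, 15] in the norm $(\sum_u\|x_u\|^{p+1})^{1/(p+1)}$ gives $O(MR^{p+1}N^{-(p+1)})$. The matching lower bounds of [5] use unstructured functions, which are not of the form (1).

Recent optimal second-order methods for finite sums [16] concern one shared model. To our knowledge, the best available bounds for (1) were therefore $\Lambda_0$ from below and $\Lambda_n$ from above.

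We show that the worst-case answer is $\Lambda_q$. For $p=2$ the optimal error is

$$
\Theta\!\left(\frac{MR^3\sqrt{\min\{q+1,N\}}}{N^{7/2}}\right).
$$

So every Laplacian admits the rate $N^{-7/2}$ with no dependence on $n$. In contrast, on some signed networks of degree at most five, no algorithm improves on $N^{-3}$.

In our method each device damps its own steps, and the damping varies slowly along the network. A single global damping factor was used in [3]. We also borrow certified gap reduction from bundle-level methods [10], reweighting from width reduction [4], and the IMS localization identity [6]. The lower bound distributes a chain function in the style of [2, 17] over the network.

## 2 Cutoff Inequalities

This section shows how the penalty behaves when the models are multiplied by device-dependent factors.

A *field* assigns a scalar or a vector to each node. Products, norms $\|\cdot\|$ and local functions act on fields node by node. We write $[h]=\frac1n\sum_uh_u$ and $\|x\|_\infty=\max_u\|x_u\|$. With $c_{uv}=-\lambda\hat W_{uv}$, put

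$$
\mathcal E(x,y)=\sum_{u<v}c_{uv}\langle x_u-x_v,y_u-y_v\rangle,\qquad |x|=\mathcal E(x,x)^{1/2}.
$$

Then $|\cdot|$ is a seminorm and $F(x)=[f(x)]+\frac12|x|^2$.

Let $\mathcal E_+$ be the same sum restricted to $c_{uv}>0$. Every negative edge has both ends in $S$, so

$$
\mathcal E(x,y)=\mathcal E_+(x,y)\quad\text{whenever }x\text{ or }y\text{ is constant on }S. \tag{2}
$$

**Lemma 1.** *Let $\|y\|_\infty\le D$, and let $\theta$ be a field with values in $[0,1]$ that equals $1$ on $S$. Then:*

*(a) $\mathcal E(y,\theta^2y)\ge|\theta y|^2-D^2|\theta|^2$;*

*(b) $|\theta y|\le|y|+3D|\theta|$;*

*(c) $\big|(\|y\|-m)_+\big|\le|y|$, where $m=\max_{u\in S}\|y_u\|$, and $m=0$ if $S=\emptyset$.*

*Proof.* Expanding each edge term gives, for any scalar field $\theta$,

$$
|\theta y|^2=\mathcal E(y,\theta^2y)+\sum_{u<v}c_{uv}(\theta_u-\theta_v)^2\langle y_u,y_v\rangle. \tag{3}
$$

If $\theta$ is constant on $S$, only positive edges contribute to the last sum. This proves (a).

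For (b), let $h$ equal $y$ on $S$ and be harmonic for $\mathcal E_+$ outside $S$. On components of the positive-edge graph that miss $S$, take $h=0$. The maximum principle gives $\|h\|_\infty\le D$. By (2), $h$ is $\mathcal E$-orthogonal to every field vanishing on $S$.

Put $y^0=y-h$. This field vanishes on $S$ and satisfies $\|y^0\|_\infty\le2D$. The product rule on positive edges gives $|\theta y^0|\le|y^0|+2D|\theta|$. By orthogonality,

$$
|h+\theta y^0|=\sqrt{|h|^2+|\theta y^0|^2}\le\sqrt{|h|^2+|y^0|^2}+2D|\theta|=|y|+2D|\theta|.
$$

Applying (3) to $1-\theta$ and $h$ gives $|(1-\theta)h|\le D|\theta|$. Since $\theta y=h+\theta y^0-(1-\theta)h$, we obtain (b).

For (c), let $\Pi$ be the projection onto the ball of radius $m$, and put $z=y-\Pi y$. Then $z$ vanishes on $S$ and $\|z\|=(\|y\|-m)_+$. The map $I-\Pi$ is firmly nonexpansive, so

$$
|z|^2=\mathcal E_+(z,z)\le\mathcal E_+(z,y)=\mathcal E(z,y)\le|z|\,|y|.
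$$

Finally, $\big|\,\|z\|\,\big|\le|z|$ by (2) and the triangle inequality on each edge. $\square$

**Lemma 2.** *For $r\in\mathbb R^k$, put $\tau_t=1+\sum_{i\le t}r_i^2$ and $J(r)_t=r_t/\tau_t$. Then $\|J(r)\|\le1$, and $J$ is $2$-Lipschitz.*

*Proof.* We have $\sum_tr_t^2/\tau_t^2\le\sum_t(1/\tau_{t-1}-1/\tau_t)\le1$. The derivative of $J_t$ in a direction $h$ is

$$
\frac{h_t}{\tau_t}-J(r)_t\,\frac{2\sum_{i\le t}r_ih_i}{\tau_t}.
$$

The last fraction has absolute value at most $2\sqrt{\tau_t-1}\,\|h\|/\tau_t\le\|h\|$. Hence $\|DJ(r)h\|\le2\|h\|$. $\square$

For a family $\psi=(\psi_u)$ of convex functions, write $\Phi_\psi(z)=[\psi(z)]+\frac12|z|^2$.

**Lemma 3.** *Let $z$ minimize $\Phi_\psi$ over a product $Z$ of convex sets. For every $y\in Z$ and every field $\omega$ with values in $[0,1]$,*

$$
[\omega\psi(z)]\le[\omega\psi(y)]+\mathcal E(z,\omega(y-z)).
$$

*If the $\psi_u$ are differentiable, then also $[\omega\langle\nabla\psi(z),z-y\rangle]\le\mathcal E(z,\omega(y-z))$.*

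*Proof.* Compare $z$ with $z+\alpha\omega(y-z)\in Z$ and let $\alpha\downarrow0$. For the first inequality, use convexity at each node. $\square$

### 2.1 Locally Damped Meta-Algorithm

Let $\Omega_p(f,y;\cdot)$ be the Taylor polynomial of order $p$ of $f$ at $y$. As in [7, 12], we use the regularized model

$$
T(x)=\Omega_p(f,y;x)+\frac M{p!}\|x-y\|^{p+1}.
$$

**Lemma 4.** *If $f$ is convex with $M$-Lipschitz $p$-th derivative, then $T$ is convex, and for all $w,x$,*

$$
\langle\nabla f(w)-\nabla T(w),w-x\rangle\le8M\|x-y\|^{p+1}.
$$

*Proof.* Convexity is due to [12]: the Hessian of $\Omega_p$ is at least $-\frac{M}{(p-1)!}\|x-y\|^{p-1}I$, and the Hessian of the regularizer compensates for it.

Put $\ell=\|w-y\|$. Taylor's theorem gives $\|\nabla f(w)-\nabla\Omega_p(f,y;w)\|\le M\ell^p/p!$. Splitting $w-x=(w-y)-(x-y)$, we bound the left side by

$$
\frac M{p!}\left(-p\ell^{p+1}+(p+2)\ell^p\|x-y\|\right).
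$$

This is positive only if $\ell\le2\|x-y\|$, and $(p+2)2^p/p!\le8$. $\square$

An *$\varepsilon$-certificate* is a point $x^0\in X$ together with finite $\mu$-strongly convex functions $b_u\le f_u$ such that $F(x^0)-\min_X\Phi_b\le\varepsilon$. It implies $F(x^0)-F(x^*)\le\varepsilon$.

Given a certificate, we spend one oracle round to move the origin to $x^0$. Put $Z=X-x^0$, $D=2R$ and

$$
g_u(s)=f_u(x^0_u+s)-f_u(x_u^0)+n\lambda\langle(Wx^0)_u,s\rangle.
$$

Apply the same translation and affine correction to $b_u$, keeping its name. Then

$$
\Phi_g(s)=F(x^0+s)-F(x^0),\qquad b\le g,\qquad g(0)=0,\qquad\min_Z\Phi_b\ge-\varepsilon. \tag{4}
$$

Each factor of $Z$ contains $0$ and has diameter $D$. We fix $\delta=1/50$ and a sufficiently large constant $C_0=C_0(p)$.

---

**Algorithm 1** Locally Damped Meta-Algorithm (one phase)

**Input:** an $\varepsilon$-certificate, shifted as in (4).

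Set $\kappa=\delta^2\varepsilon/(4D^2)$. Let $k\ge1$ be the least integer with $C_0MR^{p-1}\Lambda_q(k)\le\mu+\kappa$, and let $\rho=4/(\delta\sqrt k)$.

At each node set $b_1=b$, $\sigma=0$ and $A=k$. Set $\nu_1=\mu+\kappa$ outside $S$ and $\nu_1=\mu+\kappa+\kappa n/q$ on $S$.

**For** $t=1,\dots,k$:

1. Put $\psi_t=b_t+\frac{\nu_t-\mu}2\|\cdot\|^2$ and $z_t=\arg\min_Z\Phi_{\psi_t}$.
2. Put $\pi(z)=(\sigma+z)/(A+1)$. Query $g$ at $\pi(z_t)$, form the local models $T$ there, and find
$$\hat z_t\in\arg\min_{z\in Z}\Big\{\big[(A+1)T(\pi(z))\big]+\tfrac\delta2|z|^2\Big\}.$$
3. Query $g$ at $w=\pi(\hat z_t)$. Put
$$a_t=g(w)+\langle\nabla g(w),\cdot-w\rangle,\qquad b_{t+1}=\max\big\{b_t,\ a_t+\tfrac\mu2\|\cdot-w\|^2\big\}.$$
4. Put $\psi'_t=b_{t+1}+\frac{\nu_t-\mu}2\|\cdot\|^2$, $z'_t=\arg\min_Z\Phi_{\psi'_t}$ and $\varphi_t=z'_t-z_t$.
5. Put $m_t=\max_{u\in S}\|\varphi_{t,u}\|$ (zero if $S=\emptyset$) and
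$$r_t=\frac{\delta}{2D}(\|\varphi_t\|-m_t)_+,\qquad\tau_t=1+\sum_{i\le t}r_i^2,\qquad\nu_{t+1}=\nu_t(1+r_t^2),$$
$$\theta_t=\Big(1-\frac{r_t}{\rho\tau_t}\Big)_+,\qquad\gamma_t=\theta_t^2.$$
6. If $m_t^2\le16qD^2/(\delta^2k)$, *accept* $t$ and update $\sigma\leftarrow\sigma+\gamma_t\hat z_t$, $A\leftarrow A+\gamma_t$.

If $\Phi_{\psi'_k}(z'_k)\ge-(1-\delta^2)\varepsilon$, set $s=0$. Otherwise set $s=\delta\sigma/(4k')$, where $k'$ is the number of accepted iterations.

**Output:** $x^0+s$ and $b_{k+1}$, shifted back.

---

The minimizations in steps 1, 2 and 4 are convex problems with explicitly known local terms. They need no oracle calls, and we take them to be solved exactly.

**Theorem 1.** *Under Assumption HS, Algorithm 1 turns an $\varepsilon$-certificate into a $(1-\delta^2/2)\varepsilon$-certificate in $2k+1$ oracle rounds.*

*Proof.* **Step 1: total movement.** We have $b\le\psi_1\le\psi'_1\le\psi_2\le\dots\le\psi'_k$, and all these functions are nonpositive at $0$. Hence the minimum values in steps 1 and 4 form a nondecreasing sequence in $[-\varepsilon,0]$. Since $\psi_{t,u}$ is $\nu_{t,u}$-strongly convex,

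$$
\Phi_{\psi'_t}(z'_t)-\Phi_{\psi_t}(z_t)\ge\Phi_{\psi_t}(z'_t)-\Phi_{\psi_t}(z_t)\ge\tfrac12|\varphi_t|^2+\tfrac12\big[\nu_t\|\varphi_t\|^2\big].
$$

Summing over $t$, and separately comparing $z'_t$ with $0$, we get

$$
\sum_t\Big(|\varphi_t|^2+\big[\nu_t\|\varphi_t\|^2\big]\Big)\le2\varepsilon,\qquad|z'_t|^2\le2\varepsilon. \tag{5}
$$

Write $\psi_*=\psi'_k$, $z_*=z'_k$ and $v_*=\Phi_{\psi_*}(z_*)$. By (5), everywhere on $Z$,

$$
\Phi_{\psi_*}-\Phi_{b_{k+1}}\le\frac{D^2}2[\nu_k-\mu]\le\frac{D^2}2\Big(2\kappa+\frac{\delta^2}{4D^2}\cdot2\varepsilon\Big)=\frac{\delta^2\varepsilon}2.
$$

If $v_*\ge-(1-\delta^2)\varepsilon$, then $\min_Z\Phi_{b_{k+1}}\ge-(1-\delta^2/2)\varepsilon$, and we are done.

From now on assume $v_*<-(1-\delta^2)\varepsilon$. Then $\Phi_{\psi'_t}(z_*)-\Phi_{\psi'_t}(z'_t)\le v_*+\varepsilon<\delta^2\varepsilon$, so

$$
|z_*-z'_t|\le\delta\sqrt{2\varepsilon}. \tag{6}
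$$

**Step 2: the damping is mild and varies slowly.** If $q=0$, every iteration is accepted. Otherwise $[\nu_t\|\varphi_t\|^2]\ge\kappa m_t^2/q$, so (5) gives $\sum_tm_t^2\le8qD^2/\delta^2$. In both cases $k'\ge k/2$.

Let $\operatorname{avg}$ denote the average over accepted $t$. Put $\zeta_t=D|\theta_t|$ and $\bar\gamma=\operatorname{avg}\gamma_t$. On $S$ we have $r_t=0$ and $\theta_t=1$, so (2) applies to these fields. Lemma 2 on each positive edge, followed by Lemma 1(c) and (5), gives

$$
\sum_t|\theta_t|^2\le\frac4{\rho^2}\sum_t|r_t|^2\le\frac{\delta^4k\varepsilon}{8D^2}.
$$

Also $|\gamma_t|\le2|\theta_t|$. Therefore

$$
\operatorname{avg}\zeta_t^2\le\delta^4\varepsilon/4,\qquad D|\bar\gamma|\le\delta^2\sqrt\varepsilon. \tag{7}
$$

By the first claim of Lemma 2, at every node

$$
1-\bar\gamma\le\frac2\rho\operatorname{avg}\frac{r_t}{\tau_t}\le\frac2\rho\sqrt{\frac2k}\le\delta. \tag{8}
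$$

**Step 3: the Taylor error.** Put $\operatorname{err}_t=8Mk^{-p}[\gamma_t\|\varphi_t\|^{p+1}]$, and let $t$ be accepted. Wherever $\gamma_t>0$, we have $\|\varphi_t\|\le m_t+2D\rho\tau_t/\delta$. We always have $\|\varphi_t\|\le D$. Hence, at such nodes,

$$
\|\varphi_t\|\le CR\,\tau_t\sqrt{\min\{q+1,k\}/k}.
$$

Since $r_i\le1$, we have $1+r_i^2\ge2^{r_i^2}$, and so $\nu_t\ge(\mu+\kappa)2^{\tau_t-2}$. In particular $\tau_t^{p-1}\le C\nu_t/(\mu+\kappa)$. We use these bounds for $p-1$ of the factors $\|\varphi_t\|$, and (5) for the remaining two:

$$
\operatorname{avg}\operatorname{err}_t\le\frac{CMR^{p-1}\Lambda_q(k)}{\mu+\kappa}\sum_t\big[\nu_t\|\varphi_t\|^2\big]\le\frac\varepsilon4. \tag{9}
$$

The last inequality determines the choice of $C_0$.

**Step 4: one accepted iteration.** We drop the index $t$ and put $\Delta=z'-\hat z$. Apply Lemma 4 with $y=\pi(z)$ and $x=\pi(z')$. Since $a\le\psi'$ and $A\ge k$,

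$$
a(\hat z)\le\psi'(z')+\langle\nabla T(w),\hat z-z'\rangle+8Mk^{-p}\|\varphi\|^{p+1}.
$$

Lemma 3 for the problem in step 2 of the algorithm, divided by $\delta$, now gives

$$
[\gamma a(\hat z)]\le[\gamma\psi'(z')]+\delta\,\mathcal E(\hat z,\gamma\Delta)+\operatorname{err}. \tag{10}
$$

Lemma 1(b), applied to $\theta\Delta$, gives $|\gamma\Delta|\le|\theta\Delta|+3\zeta$. With Lemma 1(a), this yields $\mathcal E(\Delta,\gamma\Delta)\ge\frac12|\gamma\Delta|^2-10\zeta^2$. Thus

$$
\mathcal E(\hat z,\gamma\Delta)=\mathcal E(z',\gamma\Delta)-\mathcal E(\Delta,\gamma\Delta)\le|z'|^2-\tfrac14|\gamma\Delta|^2+10\zeta^2.
$$

Lemma 1(b) also gives $|\gamma\hat z|\le|\gamma\Delta|+|z'|+6\zeta$, and hence $|\gamma\hat z|^2\le2|\gamma\Delta|^2+4|z'|^2+144\zeta^2$. Using (5), we conclude that

$$
\mathcal E(\hat z,\gamma\Delta)\le3\varepsilon+28\zeta^2-\tfrac18|\gamma\hat z|^2. \tag{11}
$$

Next apply Lemma 3 to $z'$ with $y=z_*$. By $\psi'\le\psi_*$, Lemma 1(b), (5) and (6),

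$$
[\gamma\psi'(z')]\le[\gamma\psi_*(z_*)]+|z'|\,|\gamma(z_*-z')|\le[\gamma\psi_*(z_*)]+2\delta\varepsilon+6\sqrt{2\varepsilon}\,\zeta. \tag{12}
$$

**Step 5: averaging.** By (8), the field $\omega=\bar\gamma-1+\delta$ takes values in $[0,\delta]$. It equals $\delta$ on $S$. Lemma 3 for $z_*$ with $y=0$, Lemma 1(b) for $\omega/\delta$, and (7) give

$$
[\omega\psi_*(z_*)]\le|z_*|\,|\omega z_*|\le\sqrt{2\varepsilon}\,\big(\delta\sqrt{2\varepsilon}+3\delta^2\sqrt\varepsilon\big)\le3\delta\varepsilon.
$$

Since $[\psi_*(z_*)]\le v_*<-(1-\delta^2)\varepsilon$, it follows that $[\bar\gamma\psi_*(z_*)]\le-\varepsilon+5\delta\varepsilon$. Averaging (10)–(12) and using (7) and (9), we obtain

$$
\operatorname{avg}\Big([\gamma_ta_t(\hat z_t)]+\frac\delta8|\gamma_t\hat z_t|^2\Big)\le-\varepsilon+11\delta\varepsilon+\frac\varepsilon4\le-\frac\varepsilon2. \tag{13}
$$

**Step 6: descent.** At a fixed node, consider the convex function $P(\sigma,A)=A\,g(\sigma/A)$. The function $a_t$ is affine, lies below $g$, and agrees with $g$ at $w$. Therefore

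$$
P(\sigma+\hat z_t,A+1)=A\,a_t(\sigma/A)+a_t(\hat z_t)\le P(\sigma,A)+a_t(\hat z_t).
$$

By convexity, an accepted update increases $P$ by at most $\gamma_ta_t(\hat z_t)$. Initially $P=0$.

The output $s=\frac\delta4\operatorname{avg}\gamma_t\hat z_t$ lies in $Z$. At each node it equals $\alpha\sigma/A$, where $\alpha=\delta A/(4k')\le1$ because $A\le2k$. Since $g(0)=0$,

$$
g(s)\le\frac\delta{4k'}P(\sigma,A)\le\frac\delta4\operatorname{avg}\gamma_ta_t(\hat z_t).
$$

Moreover, $\frac12|s|^2\le\frac{\delta^2}{32}\operatorname{avg}|\gamma_t\hat z_t|^2$. By (13), $\Phi_g(s)\le-\delta\varepsilon/8\le-\delta^2\varepsilon/2$. Since $b_{k+1}\ge b$, the output is the required certificate. $\square$

---

**Algorithm 2** Restarted Locally Damped Meta-Algorithm

**Input:** target accuracy $\varepsilon>0$.

1. Query $f$ at $0$, form the local models $T$, and find $x^0\in\arg\min_X\Phi_T$.
2. Query $f$ at $x^0$. Put $b=f(x^0)+\langle\nabla f(x^0),\cdot-x^0\rangle+\frac\mu2\|\cdot-x^0\|^2$.
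3. Put $\varepsilon_j=8MR^{p+1}(1-\delta^2/2)^j$. For $j=0,1,\dots$, while $\varepsilon_j>\varepsilon$, update $(x^0,b)$ by Algorithm 1 with accuracy parameter $\varepsilon_j$.

**Output:** $x^0$.

---

## 3 Main Results. Optimal Algorithm and Lower Bound

For $\nu>0$, define

$$
K_q(\nu)=1+\min\left\{\left(\frac{(q+1)^{(p-1)/2}MR^{p-1}}\nu\right)^{\frac2{3p+1}},\ \left(\frac{MR^{p-1}}\nu\right)^{\frac1{p+1}}\right\}.
$$

**Theorem 2.** *Let Assumption HS hold. For every gossip matrix with $|S|=q$ and every $\lambda\ge0$, Algorithm 2 returns $x$ with $F(x)-F(x^*)\le\varepsilon$ after*

$$
N^{\rm loc}=O\big(K_q(\varepsilon/R^2)\big)
$$

*oracle rounds. If $\mu>0$, then also $N^{\rm loc}=O\big(K_q(\mu)\log(2+\mu R^2/\varepsilon)\big)$.*

*Proof.* For $x\in X$, the optimality of the initial point $x^0$ and Lemma 4 give

$$
\Phi_b(x)-F(x^0)\ge\big[\langle\nabla f(x^0)-\nabla T(x^0),x-x^0\rangle\big]\ge-8MR^{p+1}.
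$$

So the method starts from an $\varepsilon_0$-certificate, and Theorem 1 proves correctness.

Phase $j$ costs $O(K_q(\mu+\varepsilon_j/R^2))$ rounds. The numbers $K_q(\varepsilon_j/R^2)-1$ are bounded below by a positive constant and grow at least geometrically in $j$. Summing gives the first bound.

If $\mu>0$, the same sum shows that the phases with $\varepsilon_j>\mu R^2$ cost $O(K_q(\mu))$ in total. There are $O(\log(2+\mu R^2/\varepsilon))$ other phases, and each costs $O(K_q(\mu))$. $\square$

We now show that the dependence on $q$ is necessary. A second-difference penalty lets two devices be tightly coupled while their models lie in orthogonal subspaces. Each device can then spend its whole radius $R$ on a different part of one hard chain.

**Theorem 3.** *Let $n\ge2$, $0\le q\le n$, $N\ge1$ and $0<\mu\le cMR^{p-1}\Lambda_q(N)$, where $c=c(p)>0$ is sufficiently small. There exist $d$, $\lambda$ and a gossip matrix on $n$ nodes, with degree at most five and $|S|\le q$, with the following property. For every deterministic algorithm using $N$ oracle rounds, there are losses with Lipschitz gradients that satisfy Assumption HS and for which the output $x$ obeys*

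$$
F(x)-F(x^*)\ge2^{-13}\mu R^2.
$$

*The same holds in expectation for randomized algorithms whose queries and outputs have norm at most a prescribed $B$, with $d$ depending on $B$. For $q=0$, these conclusions hold for every Laplacian and every $\lambda\ge0$.*

*Proof.* Put

$$
m=\max\big\{1,\min\{q,N,\lfloor(n+1)/2\rfloor\}\big\},\qquad\ell=\lceil2N/m\rceil,\qquad\bar N=m\ell.
$$

Then $m\ge\frac14\min\{q+1,N\}$ and $2N\le\bar N\le3N$.

**The network.** Split the nodes into groups $G_1,\dots,G_{2m-1}$ whose sizes $n_j$ differ by at most one. Then $\frac1{4m}\le n_j/n\le\frac2m$. Connect each group by a path, and let $y_j$ be the model at one fixed end of the path in $G_j$. Define $W$ by

$$
\langle x,Wx\rangle=\sum_{\text{path edges }uv}\|x_u-x_v\|^2+\sum_{j=1}^{m-1}\|y_{2j-1}-2y_{2j}+y_{2j+1}\|^2+\lambda^{-2}\sum_{j=1}^{2m-2}\|y_j-y_{j+1}\|^2.
$$

This is a gossip matrix of degree at most five. Its positive off-diagonal entries join the chosen ends of consecutive odd groups. Hence $|S|=m\le q$ if $m\ge2$, and $S=\emptyset$ if $m=1$.

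**The losses.** Split $\{1,\dots,\bar N\}$ into $m$ consecutive blocks of length $\ell$. Write $\mathbb R^d$ as an orthogonal sum $H_1\oplus\dots\oplus H_m$. We will later choose orthonormal vectors $e_1,\dots,e_{\bar N}$, with $e_i\in H_j$ for $i$ in block $j$.

For $t\in\mathbb R^{\bar N}$, let $x(t)$ equal $\sum_{i\in\text{block }j}t_ie_i$ on $G_{2j-1}$. On each even group, let it equal the mean of its values on the two adjacent groups. Then

$$
\big[\|x(t)\|^2\big]=\sum_i\beta_it_i^2\quad\text{with }0<\beta_i\le3/m.
$$

Set

$$
a=\frac R{4\sqrt\ell},\qquad\eta=\frac a{2\bar N},\qquad t_i^*=a\Big(2-\frac i{\bar N}\Big),\qquad P_i=\mu\sum_{l>i}\beta_lt_l^*\le6\mu\ell a.
$$

Fix a convex $C^\infty$ function $\chi$ that vanishes on $(-\infty,1]$, satisfies $\chi'(2)=1$, and has compactly supported $\chi''$. Assign the *links* $i=1,\dots,\bar N-1$ to groups as follows.

* If $i$ and $i+1$ both lie in block $j$, link $i$ belongs to $G_{2j-1}$ and $\alpha_i=e_i-e_{i+1}$.
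* If $i=j\ell$, link $i$ belongs to $G_{2j}$ and $\alpha_i=2(e_i-e_{i+1})$.

In both cases $\langle\alpha_i,x(t)_u\rangle=t_i-t_{i+1}$ on the group that owns the link. For $u\in G_j$, let

$$
\begin{aligned}
f_u(x)={}&\frac\mu2\|x\|^2+\frac n{n_j}\Big(\sum_{\text{links }i\text{ of }G_j}P_i\,\eta\,\chi\big(\langle\alpha_i,x\rangle/\eta\big)-\mathbf 1_{j=1}P_0\langle e_1,x\rangle\Big)\\
&+\mathbf 1_{j\text{ odd}}\,\frac\lambda2\operatorname{dist}^2\big(x,H_{(j+1)/2}\big).
\end{aligned}
$$

These losses are $\mu$-strongly convex and have Lipschitz gradients. The links of any one group satisfy $\sum_i\langle\alpha_i,h\rangle^2\le8\|h\|^2$. Therefore

$$
\|D^{p+1}f_u\|\le Cm\cdot\mu\ell a\cdot\eta^{-p}\le C\mu\bar N^{p+1}\ell^{(p-1)/2}R^{1-p}\le\frac{C\mu}{R^{p-1}\Lambda_q(N)}\le M.
$$

**The minimizer.** Write $F=F_0+\lambda Q_1+\lambda^{-1}Q_2$. The nonnegative quadratic form $Q_1$ collects the path, second-difference and distance terms, and $Q_2$ comes from the last sum in $W$. The function $F_0$ is strongly convex and does not depend on $\lambda$.

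Every point of $\ker Q_1$ is some $x(t)$ plus a field orthogonal to all the $e_i$, and this extra field only increases $F_0$. Moreover,

$$
F_0(x(t))=\frac\mu2\sum_i\beta_it_i^2-P_0t_1+\sum_{i<\bar N}P_i\,\eta\,\chi\Big(\frac{t_i-t_{i+1}}\eta\Big).
$$

Since $t_i^*-t_{i+1}^*=2\eta$, the $i$-th partial derivative at $t^*$ is $\mu\beta_it_i^*+P_i-P_{i-1}=0$. Thus $x(t^*)$ is the unique minimizer of $F_0$ on $\ker Q_1$. It satisfies $\|x(t^*)\|_\infty\le R/2$.

The minimizer $x^*$ of $F$ obeys $F(x^*)\le F_0(x(t^*))+\lambda^{-1}Q_2(x(t^*))$. As $\lambda\to\infty$, it therefore stays bounded, $Q_1(x^*)\to0$, and every limit point equals $x(t^*)$.

Fix $\lambda$ so large that $\|x^*-x(t^*)\|_\infty\le a/2$. One value works for all choices of $(e_i)$, because any two choices differ by an orthogonal map preserving each $H_j$. Then $x^*\in X$, and

$$
\langle e_i,x_u^*\rangle\ge a/2\qquad\text{for }u\in G_{2j-1}\text{ and }i\text{ in block }j. \tag{14}
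$$

**The resisting oracle.** Suppose a query $y$ satisfies $-\eta/5\le\langle e_i,y\rangle\le\eta/5$ for all $i\ge s$. Then all links $i\ge s$ vanish near $y$, so the answer depends only on $e_1,\dots,e_s$.

For a deterministic algorithm, take $\dim H_j=\ell+n(N+1)$. After seeing the queries of round $s$, choose $e_s$ orthogonal to the earlier $e_i$ and to all queries so far. Answer with the links $i\ge s$ omitted. At the end, choose the remaining $e_i$ orthogonal also to all output models. All answers agree with the final losses, and the output satisfies

$$
\langle e_i,x_u\rangle\le\eta/5\le a/4\qquad\text{for all }u\text{ and all }i>N. \tag{15}
$$

For a randomized algorithm, draw a uniformly random orthonormal frame in each $H_j$. Run the algorithm with the links $i\ge s$ omitted in round $s$, and treat its output as the queries of round $N+1$. The queries of round $s$ depend only on the random seed and $e_1,\dots,e_{s-1}$.

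Conditionally on these, each $e_i$ with $i\ge s$ is uniform on the unit sphere of a subspace of dimension at least $\dim H_j-\ell$. Its inner product with a given query exceeds $\eta/5$ in absolute value with probability at most $25B^2/(\eta^2(\dim H_j-\ell))$. For large dimensions, a union bound shows that with probability at least $1/2$ this never happens. On that event the run coincides with the true run, and (15) holds.

Whenever (15) holds, strong convexity and (14) give

$$
F(x)-F(x^*)\ge\frac\mu2\big[\|x-x^*\|^2\big]\ge\frac\mu2\cdot\frac{\bar N-N}{4m}\cdot\frac{a^2}{16}\ge2^{-12}\mu R^2.
$$

This proves the deterministic claim, and the randomized one follows by averaging over the frames.

If $q=0$, then $m=1$ and all the losses coincide. In that case $x^*=x(t^*)$ for every gossip matrix and every $\lambda\ge0$, so the same argument applies. $\square$

**Corollary.** *Let $n\ge2$, $0\le q\le n$ and $N\ge1$. Consider all problems (1), in all dimensions, with $|S|\le q$ and with losses satisfying Assumption HS for $\mu=0$. The least worst-case error of a deterministic algorithm using $N$ oracle rounds is*

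$$
\Theta\left(MR^{p+1}\,\frac{\min\{q+1,N\}^{(p-1)/2}}{N^{(3p+1)/2}}\right).
$$

*For each fixed Laplacian and each fixed $\lambda\ge0$, it is $\Theta(MR^{p+1}N^{-(3p+1)/2})$.*

*Proof.* For the lower bound, use Theorem 3 with the largest permitted $\mu$. For the upper bound, use Theorem 2 with $\varepsilon=CMR^{p+1}\Lambda_q(N)$. If $N$ is below a constant, the first step of Algorithm 2 already suffices. $\square$

**Remark 1.** For $\mu>0$ and $\varepsilon<2^{-13}\mu R^2$, Theorem 3 shows that $\Omega(K_q(\mu))$ rounds are necessary. Theorem 2 matches this up to the factor $\log(\mu R^2/\varepsilon)$. We do not know whether that factor can be removed. For Laplacians our bound is

$$
N^{\rm loc}=O\left(\Big(1+\frac{MR^{p-1}}\mu\Big)^{\frac2{3p+1}}\log\frac{\mu R^2}\varepsilon\right).
$$

In the guarantee of the restarted Meta-Algorithm [7], the term $(MR^{p-1}/\mu)^{2/(3p+1)}$ carries an extra factor $n^{(p-1)/(3p+1)}$.

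**Remark 2.** The centralized penalty $\sum_u\|x_u-\bar x\|^2$ of [8] comes from the Laplacian of the complete graph, so it has $q=0$. If the devices send their derivatives to a server, each oracle round takes one communication round. Theorem 2 then also bounds the number of communication rounds, independently of $n$ and $\lambda$.
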